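# Sharp Moment and Tail Bounds for Lock-Free Incremental Coordinate Descent

Claude

*Autonomous unpublished manuscript*

***Abstract*— We revisit the lock-free incremental coordinate descent method of Mai and Johansson, whose known guarantee is a mean-square bound. We bound the higher moments of the error under inconsistent reads, without bounded gradients or clipping. The moment order and the delay enter the step-size condition additively, and the residual error does not depend on the delay. A counterexample shows that the worst-case tail is polynomial. When the coordinates are sampled evenly and the delay term is small, the two results determine its exponent, including the leading constant. We also analyze mini-batches of every size and show that discarding repeated coordinates acts as a preconditioner.**

## I. Introduction

Lock-free stochastic gradient methods are usually analyzed in expectation [1]–[5]. A mean-square bound says little about a single run. Through Markov's inequality, it gives an error ball whose squared radius is inversely proportional to the failure probability. Higher moments give much better confidence, but they are hard to control when the noise grows with the error and the gradients are stale.

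We obtain such bounds for the method of Mai and Johansson [1], in which workers compute single partial derivatives and a master applies them in batches of $B$ distinct coordinates. Let $\gamma$ be the step-size and $\bar\tau$ the maximal delay. Let $L$ and $\bar\nu$ bound the smoothness constant and the support size of each component function. We strengthen Theorem 1 of [1] in three ways:

- We bound the $2p$-th moment of the error for every $p\ge1$. The resulting iteration complexity is logarithmic in the inverse failure probability, and this logarithm does not multiply the delay.
- We show that the step-size condition is sharp for evenly sampled coordinates. As $\gamma\to0$, the worst-case tail exponent of the squared error is $(1+o(1))\,2B/(\gamma L\bar\nu)$.
- We treat every batch size, including those for which the sampling assumption of [1] cannot hold. For large batches, the method can need polynomially fewer iterations than any unbiased constant step-size gradient iteration.

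### A. Notation and Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $[s]_+=\max\{s,0\}$. For a positive vector $w$, let $\|x\|_w^2=\sum_jw_jx_j^2$. We denote by $\mu_w$ and $L_w$ the best constants in

$$\frac{\mu_w}{2}\|y-x\|_w^2\le f(y)-f(x)-\langle\nabla f(x),y-x\rangle\le\frac{L_w}{2}\|y-x\|_w^2 .$$

For $w=\mathbf 1$ we call them $\mu$ and $L_f$. A convex $L$-smooth function $\phi$ has a co-coercive gradient [14, Theorem 2.1.5]:

$$\|\nabla\phi(x)-\nabla\phi(y)\|^2\le L\langle\nabla\phi(x)-\nabla\phi(y),x-y\rangle .$$

## II. Problem Setup

As in [1], the problem is

$$\min_{x\in\mathbb R^d}f(x)=\frac1m\sum_{i=1}^mf_i(x). \tag{1}$$

Each $f_i$ is convex and $L$-smooth, and $f$ is strongly convex with minimizer $x^\star$. The function $f_i$ depends only on the coordinates in a set $\mathcal E_i$ of size $\nu_i$, where $1\le\underline\nu\le\nu_i\le\bar\nu$. Let $\Delta_j$ be the fraction of these sets that contain $j$, and let $\Delta=\max_j\Delta_j$. Averaging the smoothness inequalities of the $f_i$ gives

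$$L_w\le L\max_j\Delta_j/w_j,\qquad\text{and in particular}\qquad L_f\le\Delta L. \tag{2}$$

A worker draws the pair $(i,j)$, $j\in\mathcal E_i$, with probability $\omega_{ij}=1/(m\nu_i)$. Sums over $i,j$ range over these pairs. Coordinate $j$ is drawn with probability $q_j=\sum_i\omega_{ij}>0$, and we set $\bar q=\max_jq_j$.

We measure the noise only at the optimum:

$$\sigma_j^2=\frac1m\sum_i\big(\nabla_jf_i(x^\star)\big)^2,\quad \sigma^2=\sum_j\sigma_j^2,\quad \bar\sigma^2=\max_j\sigma_j^2,\quad G=\max_{i,j}|\nabla_jf_i(x^\star)| .$$

These quantities are finite for every instance of (1).

## III. Algorithm and Convergence Properties

We first describe the method and the distribution of its batches, and then state the upper and lower bounds.

### A. Description of the algorithm

In [1], the master collects messages until it holds $B\le d$ distinct coordinates. We take this to mean that a message with a repeated coordinate is discarded. Remark 1 treats the alternative of keeping it.

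**Algorithm 1** (lock-free incremental coordinate descent [1])

*Each worker repeats:*

1. Draw $i$ uniformly from $\{1,\dots,m\}$ and $j$ uniformly from $\mathcal E_i$.
2. Read the shared vector without locking, obtaining $\hat x$.
3. Send $j$ and $\nu_i\nabla_jf_i(\hat x)$ to the master.

*The master, in iteration $k=0,1,\dots$:*

1. Receive messages, retaining the first one for each coordinate, until the set $\mathcal S(k)$ of retained coordinates has size $B$.
2. For each retained message, set $x_j(k+1)=x_j(k)-\frac{\gamma\nu_i}{B}\nabla_jf_i(\hat x)$. Leave the other coordinates unchanged.

We identify a message with the triple $(i,j,\hat x)$ and, as in [1], regard $\hat x$ as a full vector. The point $x(0)$ is deterministic. Let $\mathcal F_k$ be a filtration to which $x(k)$ is adapted, and let $\mathbb E_k$ be the corresponding conditional expectation.

*Assumption 1 (Independence):* Given $\mathcal F_k$, the messages received in iteration $k$ are i.i.d. The pair $(i,j)$ has law $\omega$ and is independent of $\hat x$. The law $\Lambda_k$ of $\hat x$ may depend on $\mathcal F_k$ in any way.

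*Assumption 2 (Bounded Delay):* There is an integer $\bar\tau\ge1$ such that every vector read for iteration $k$ satisfies

$$\hat x_j\in\{x_j(s):[k-\bar\tau]_+\le s\le k\}\quad\text{for all } j.$$

Different entries may thus have different ages, chosen adversarially from the history. Each entry is a past value of that coordinate because the master is the only writer. Our proofs use this fact, whereas the proof in [1] allows any subset of the recent updates to be missing.

Let $\pi_j=\mathbb P\{j\in\mathcal S(k)\}$, which depends only on $q$ and $B$. Define

$$w_j=\frac{Bq_j}{\pi_j},\qquad \chi=\frac{\max_jw_j}{\min_jw_j}.$$

Given $\mathcal F_k$ and $\mathcal S(k)$, the retained messages are independent. The one for coordinate $j$ has index $i$ with probability $\omega_{ij}/q_j$, and an independent read with law $\Lambda_k$. Writing $\hat{\mathbb E}$ for the average over $\hat x\sim\Lambda_k$, we obtain for every function $\phi$

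$$\mathbb E_k\sum_{\text{retained}}\phi(i,j,\hat x)=B\sum_{i,j}\frac{\omega_{ij}}{w_j}\,\hat{\mathbb E}\,\phi(i,j,\hat x). \tag{3}$$

Mai and Johansson impose their sampling assumption on the retained messages. Stated conditionally on the past, it reads as follows.

*Assumption 1′:* Given $\mathcal F_k$, each of the $B$ retained pairs has law $\omega$ and is independent of its own read.

In this case (3) holds with $w=\mathbf 1$, where $\Lambda_k$ is the average law of the $B$ reads. However, Assumption 1′ forces $\pi_j=Bq_j$, so it cannot hold when $B>1/\bar q$. Assumption 1 has no such restriction, and its weights are known up to a factor of two.

*Proposition 1:* Let Assumption 1 hold, and let $t\ge B$ be the expected number of messages received per iteration. Then

$$\max\{1/t,\,q_j\}\le w_j/B\le 1/t+q_j .$$

Consequently, $\chi\le1+t\bar q$ and $L_w\le L\bar\nu/B$. If $B\bar q<1$, then $|w_j-1|\le B\bar q$. If $B=1$ or all $q_j$ are equal, then $w=\mathbf 1$.

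*Proof:* See Appendix A. ∎

### B. Convergence guarantees

We begin with a mean-square bound that has explicit constants and holds for every batch size.

*Theorem 1:* Let Assumption 2 hold, together with Assumption 1 or 1′. If

$$\gamma\le\Big(\frac{4L\bar\nu}{B}+22L_w\bar\tau\Big)^{-1}, \tag{4}$$

then for every $k$,

$$\mathbb E\|x(k)-x^\star\|_w^2\le\Big(1-\frac{\gamma\mu_w}{2}\Big)^k\|x(0)-x^\star\|_w^2+\frac{8\gamma\bar\nu\sigma^2}{\mu_wB}.$$

*Proof:* See Appendix B. ∎

The next theorem is our main result.

*Theorem 2:* There is an absolute constant $C_0$ with the following property. Let Assumptions 1 and 2 hold, let $p\ge1$ be real, and suppose that

$$\gamma\le\Big(\frac{(\chi p+2)L\bar\nu}{2B}+C_0L_w\bar\tau\Big)^{-1}. \tag{5}$$

Put $\varepsilon=1-(\chi p+2)\gamma L\bar\nu/(2B)>0$. Then for every $k$,

$$\Big(\mathbb E\|x(k)-x^\star\|_w^{2p}\Big)^{1/p}\le\Big(1-\frac{\varepsilon\gamma\mu_w}{C_0}\Big)^k\|x(0)-x^\star\|_w^2+e_p, \tag{6}$$

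where

$$e_p=\frac{C_0}{\varepsilon^2}\left[\frac{\gamma\bar\nu\,(\sigma^2+\chi p\,\bar\sigma^2)}{\mu_wB}+\Big(\frac{\chi p\,\gamma\bar\nu G}{B}\Big)^2\right].$$

*Proof:* See Appendix C. ∎

By Markov's inequality, $\|x(k)-x^\star\|_w^2$ exceeds $s$ times the right side of (6) with probability at most $s^{-p}$. Suppose, for instance, that $B\bar q\le1/2$, so that all $w_j$ lie in $[1/2,3/2]$. With a suitable step-size, $\|x(k)-x^\star\|^2\le\alpha$ then holds with probability at least $1-\mathrm e^{-p}$ after

$$O\left(\Big[\frac{p\bar\nu L}{\mu B}+\frac{L_f\bar\tau}{\mu}+\frac{\bar\nu(\sigma^2+p\bar\sigma^2)}{\mu^2B\alpha}+\frac{p\bar\nu G}{\mu B\sqrt\alpha}\Big]\log\Big(2+\frac{\|x(0)-x^\star\|^2}{\alpha}\Big)\right)$$

iterations. The delay appears in one term, which does not involve $p$. In the $1/\alpha$ term, $p$ multiplies only the variance $\bar\sigma^2$ of a single coordinate, which can be as small as $\sigma^2/d$.

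Both terms in (5) are needed.

*Theorem 3:* Consider Algorithm 1 under Assumptions 1 and 2. Fix $L$, $B$, $\gamma>0$ and an integer $\nu\ge2$.

(a) Let $p>2$ and $\gamma>2B/(pL\nu)$. For every large $n$, there is a quadratic instance with $\nu_i=\nu$, $w=\mathbf 1$ and $\Delta=1/n$ on which $\mathbb E\|x(k)-x^\star\|^{2p}\to\infty$. This happens without delays and from $x(0)=x^\star$.

(b) For every quadratic instance with $\gamma L_w(\bar\tau+1)>2$, some starting point and delay pattern make $\mathbb E\|x(k)-x^\star\|$ unbounded.

(c) There is an instance with $\nu_i=\nu$, $w=\mathbf 1$ and $\sigma>0$ on which, without delays,

$$\liminf_{k\to\infty}\mathbb E\|x(k)-x^\star\|^2\ge\frac{\gamma\nu\sigma^2}{2\mu B}.$$

The limit is infinite if $\gamma\ge2B/(L\nu)$.

*Proof:* See Appendix D. ∎

To compare Theorems 2 and 3, let $\bar\nu\ge2$ and consider all instances with $w=\mathbf 1$ and $L_f\le\ell$, for a fixed $\ell>0$. Let $p^\star$ be the supremum of the $p$ for which the $2p$-th moment stays bounded on each such instance, under every admissible delay pattern. Then

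$$\frac{2B}{\gamma L\bar\nu}\,(1-C_0\gamma\ell\bar\tau)-2\;\le\;p^\star\;\le\;\frac{2B}{\gamma L\bar\nu}, \tag{7}$$

whenever the left side is at least one. No tail bound of order $s^{-p}$ with $p>p^\star$ can hold uniformly in $k$ on all these instances. The heavy tail comes from coordinate sampling: a short gradient step on a convex $f_i$ is non-expansive, but its restriction to one coordinate need not be.

*Remark 1:* Suppose that the master sums $B$ messages and discards none. Applying them one at a time gives Algorithm 1 with batch size one, step-size $\gamma/B$ and delay at most $B(\bar\tau+1)$. Theorems 1 and 2 therefore hold for this variant with $w=\mathbf 1$ and $\chi=1$, for all data and all $B$. One replaces $\bar\tau$ by $\bar\tau+1$ and each contraction factor $1-a$ by $\mathrm e^{-a}$. Assumption 1 then only requires each new pair $(i,j)$ to be independent of the past and of its own read.

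We now relate these results to earlier work. Put $c=\sqrt\Delta\,\bar\nu/\sqrt{\underline\nu}$. Theorem 1 of [1] needs $\gamma\le(2L\bar\nu/B+4cL\bar\tau)^{-1}$, and its residual term is at least $2(\bar\nu/B+2c\bar\tau)\gamma\sigma^2/\mu$. Under Assumption 1′, the delay term in (4) is smaller by a factor of order at least $\sqrt{\bar\nu/\Delta}$, and our residual term contains no delay.

For Hogwild! [2], [3], Leblond et al. [4] obtain linear speedup for delays up to order $\min\{\Delta^{-1/2},L/\mu\}$. Stich et al. [5] reach $\Delta^{-1}$, with step-size of order $1/(L_f(M+\bar\tau))$, when the noise variance is at most $M\|\nabla f\|^2$ plus a constant. The term $L_f\bar\tau$ is thus known for bounds in expectation. For problem (1), however, $M$ can be of order $\bar\nu L/\mu$. None of these works treats higher moments.

De Sa et al. [6] and Alistarh et al. [7] bound the probability that a lock-free run never enters a neighborhood of $x^\star$. They assume uniformly bounded second moments of the gradients, and their complexity is polynomial in the inverse failure probability. Erickson and Johansson [8] prove high-probability bounds on the average gradient norm of asynchronous SGD with clipping. Theorem 2 concerns the last iterate under inconsistent reads, and needs neither clipping nor a gradient bound.

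The closest precedent for (7) is due to Durmus et al. [9]. They show that constant step-size linear stochastic approximation can require a step-size of order $1/p$ for bounded $p$-th moments; see also [10], [11]. Their setting is linear and has no delays, and their sufficient step-size shrinks with $\mu$. Condition (5) covers nonlinear gradients and delays, does not involve $\mu$, and has the exact leading constant when $\chi=1$.

Finally, (3) shows that the mean step is $-\gamma\,\mathrm{diag}(w)^{-1}\hat{\mathbb E}\nabla f(\hat x)$, so frequent coordinates are damped automatically. Défossez and Bach [12] identified this kind of preconditioning for their synchronous method AdaBatch and analyzed it in a weighted norm. We borrow that viewpoint.

## IV. Examples

We report no numerical experiments. Two calculations show what is gained by allowing $B>1/\bar q$.

*The data set used in [1].* The Cauchy–Schwarz inequality, applied to the most frequent coordinate, gives $\bar q\ge\Delta^2m/\sum_i\nu_i$. For RCV1, [1] reports $m=20242$, $\sum_i\nu_i\approx1.5\times10^6$ and $\Delta\approx0.42$. Assumption 1′ therefore limits $B$ to about $420$, while the experiments in [1] use $B=5000$. Theorem 1 under Assumption 1 allows that batch size.

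*A model with an intercept.* Let $m$ be even, and consider

$$f_i(x)=\tfrac12(x_0+x_i-b_i)^2+\tfrac12x_0^2,\qquad i=1,\dots,m .$$

Here $\Delta=1$, $\bar\nu=2$, $\sigma=0$, $q_0=1/2$ and $q_i=1/(2m)$. On its two variables, each $f_i$ has Hessian eigenvalues in $[1/3,3]$. Hence we may take $L=3$, and $\nabla^2f\succeq\frac23\mathrm{diag}(q)$.

Take $B=m/2$. Each message is retained with probability at least $1/4$, so $m/2\le t\le2m$. Proposition 1 gives $w_j\le5Bq_j$, and therefore

$$\mu_w\ge\frac{2}{15B},\qquad L_w\le\frac6B,\qquad \chi\le m+1.$$

By Theorem 1 with $\gamma=B/(24+132\bar\tau)$, the Euclidean mean-square error falls to a fraction $\alpha$ of its initial value within $O(\bar\tau\log(m/\alpha))$ iterations.

In contrast, $L_f\ge2$ and $\mu\le1/m$. The mean of any delay-free iteration with unbiased gradients and a constant step-size follows gradient descent. From its worst starting point, such an iteration needs $\Omega(m\log(1/\alpha))$ steps, whatever its batch size.

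## V. Conclusion

We have bounded the higher moments of the error of lock-free incremental coordinate descent. For evenly sampled coordinates, we have determined the worst-case tail exponent to leading order. We have also shown that the batching rule preconditions the problem.

Three limitations remain. Like [1], we assume that a read is independent of the indices it is used with. The constant $C_0$ produced by our proof is very large. We also do not know the best dependence on $\chi$ in Theorem 2.

## Appendix

We first prove three lemmas. Throughout, we translate the variables so that $x^\star=0$, and we write $v(k)=x(k)-x(k+1)$.

The first lemma stores the effect of all delays in two numbers per coordinate, using a discounted form of Lindley's recursion [15]. Let $\theta=\sqrt{1-1/\bar\tau}$, let $r^\pm(0)=0$, and set

$$r_j^\pm(k+1)=[\theta r_j^\pm(k)\pm v_j(k)]_+ .$$

Omitting the argument $k$, define

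$$R=\|r^+\|_w^2+\|r^-\|_w^2,\qquad \Phi=\|x\|_w^2+\tfrac12R,$$

$$z=x-\tfrac\theta2(r^+-r^-),\qquad y_j(s)=2s^2-2z_js .$$

All of these are $\mathcal F_k$-measurable, and $\Phi(0)=\|x(0)\|_w^2$.

*Lemma 1:* We have

$$\Phi(k+1)\le\Phi-\frac{R}{2\bar\tau}+\sum_{j\in\mathcal S(k)}w_jy_j(v_j). \tag{8}$$

For every read $\hat x$ allowed by Assumption 2, with $\zeta=\hat x-z$,

$$\|\hat x-x\|_w\le1.8\sqrt R,\qquad\|\zeta\|_w\le2.3\sqrt R, \tag{9}$$

$$\tfrac12\Phi-3.5R\le\|\hat x\|_w^2\le8\Phi,\qquad\|z\|_w^2\le2\Phi. \tag{10}$$

*Proof:* Inequality (8) follows from $[s]_+^2\le s^2$ by expanding the squares.

For $1\le n\le\bar\tau$, let $c_n=\theta^{1-n}$, with $c_1=1$. We claim that, whenever $k\ge n$,

$$x_j(k-n)-x_j(k)\le c_nr_j^+(k)+(c_n-1)r_j^-(k).$$

For $n=1$ this says $v_j(k-1)\le r_j^+(k)$. The step from $(n,k)$ to $(n+1,k+1)$ follows from

$$c_{n+1}r_j^+(k+1)+(c_{n+1}-1)r_j^-(k+1)\ge c_nr_j^+(k)+(c_n-\theta)r_j^-(k)+v_j(k)$$

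and $\theta\le1$. The opposite difference obeys the same bound with $r^+$ and $r^-$ exchanged.

We have $1\le c_n\le\sqrt{\mathrm e}$ and $\mathrm e+(\sqrt{\mathrm e}-1)^2<1.8^2$, so Cauchy–Schwarz gives the first bound in (9). Since $r^\pm\ge0$, we also have $\|z-x\|_w\le\frac12\sqrt R$, which gives the second.

The lower bound in (10) follows from $\|\hat x\|_w^2\ge\frac12\|x\|_w^2-\|\hat x-x\|_w^2$. The upper bounds follow from $(\|x\|_w+a\sqrt R)^2\le(1+2a^2)\Phi$. ∎

The second lemma is the source of the constant $2$ in (7).

*Lemma 2:* Let $\lambda>0$ and $y_1,\dots,y_n\in\mathbb R$. Then

$$\sum_j(\mathrm e^{\lambda y_j}-1)\le2(\mathrm e^{\lambda Q/2}-1),\qquad Q=\sum_jy_j+\frac\lambda4\Big(\sum_j|y_j|\Big)^2.$$

*Proof:* Let $a=\sum_j[y_j]_+$ and $b=\sum_j[-y_j]_+$. If $ss'\ge0$, then $(\mathrm e^s-1)+(\mathrm e^{s'}-1)\le\mathrm e^{s+s'}-1$. The left side is therefore at most

$$\mathrm e^{\lambda a}+\mathrm e^{-\lambda b}-2=2\mathrm e^{\lambda(a-b)/2}\cosh\frac{\lambda(a+b)}2-2 .$$

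Now use $\cosh s\le\mathrm e^{s^2/2}$. ∎

The set $\mathcal S(k)$ is a weighted sample without replacement, obtained by screening an i.i.d. sequence as in [13]. The third lemma handles the dependence within such a sample. It is only a tool here, and we claim no novelty for it.

*Lemma 3:* Let $\mathcal S$ consist of the first $B$ distinct values of an i.i.d. sequence with a positive law $q$ on a finite set. Let $\pi_j=\mathbb P\{j\in\mathcal S\}$. For all numbers $Z_j\ge0$,

$$\mathbb E\prod_{j\in\mathcal S}Z_j\le\exp\sum_j\pi_j(Z_j-1).$$

*Proof:* We use induction on $B$, the case $B=0$ being trivial. Put $\phi_j=Z_j-1$ and $M=\sum_j\pi_j\phi_j$. Let $U$ be the set of the first $B-1$ distinct values, and let $J$ be the next distinct value. Then $\bar\phi=\mathbb E[\phi_J\mid U]$ is the $q$-weighted mean of $\phi$ outside $U$.

For a fixed $l$, let $\mathcal S_l$ be the set of the first $B-1$ distinct values other than $l$. It equals $\mathcal S\setminus\{l\}$ if $l\in U$, and $\mathcal S\setminus\{J\}$ otherwise. Hence $\mathbb E\sum_{j\in\mathcal S_l}\phi_j=M-\mathbb E\psi_l$, where $\psi_l=\phi_l$ if $l\in U$ and $\psi_l=\bar\phi$ otherwise.

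Given that the first value is $l$, the set $\mathcal S\setminus\{l\}$ has the law of $\mathcal S_l$. This is a sample of the same kind, of size $B-1$. The induction hypothesis and Jensen's inequality give

$$\begin{aligned}\mathbb E\prod_{j\in\mathcal S}Z_j&\le\sum_lq_l(1+\phi_l)\mathrm e^{M-\mathbb E\psi_l}\\&\le\mathrm e^M\,\mathbb E\Big[\sum_{l\in U}q_l(1+\phi_l)\mathrm e^{-\phi_l}+\Big(\sum_{l\notin U}q_l\Big)(1+\bar\phi)\mathrm e^{-\bar\phi}\Big].\end{aligned}$$

Since $(1+s)\mathrm e^{-s}\le1$, the right side is at most $\mathrm e^M$. ∎

For a read $\hat x$, write $D=\langle\hat x,\nabla f(\hat x)\rangle\ge0$ and $g_i=\nabla f_i(\hat x)-\nabla f_i(0)$. Then

$$\|g_i\|^2\le L\langle\hat x,g_i\rangle,\qquad\frac1m\sum_ig_i=\nabla f(\hat x). \tag{11}$$

We also have $\mu_w\|\hat x\|_w^2\le D\le L_w\|\hat x\|_w^2$. Co-coercivity of $f$ in the rescaled variables $\sqrt{w_j}x_j$ gives $\sum_j(\nabla_jf(\hat x))^2/w_j\le L_wD$. With Lemma 1, these facts yield

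$$\mu_w\big(\tfrac12\Phi-3.5R\big)\le D\le8L_w\Phi,\qquad2\langle\zeta,\nabla f(\hat x)\rangle\le4.6\sqrt{L_wDR}. \tag{12}$$

### A. Proof of Proposition 1

Extend the coordinates received in one iteration to an infinite i.i.d. sequence. Let $N$ be the time at which the batch is complete, and let $N_j$ be the first occurrence of $j$. The event $\{\min(N,N_j)\ge n\}$ depends only on the first $n-1$ terms. Hence

$$\pi_j=\mathbb P\{N_j\le N\}=q_j\,\mathbb E\min(N,N_j)\le\min\{tq_j,1\}.$$

This gives the lower bound on $w_j$.

If $N_j<N$, then $N-N_j$ is at most the time needed to see $B$ distinct values afresh after $N_j$. That time has mean $t$ and is independent of the sequence up to $N_j$. Therefore $t\le\pi_j/q_j+\pi_jt$, which gives the upper bound on $w_j$.

The bound on $\chi$ is immediate. The bound on $L_w$ follows from (2) and $\Delta_j\le\bar\nu q_j$. If $B\bar q<1$, each message is retained with conditional probability at least $1-B\bar q$. Thus $B\le t\le B/(1-B\bar q)$, and $|w_j-1|\le B\bar q$. Finally, $\pi_j=Bq_j$ if $B=1$ or $q$ is uniform. ∎

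### B. Proof of Theorem 1

Apply (3) to (8). The weights $w_j$ cancel, leaving

$$\mathbb E_k\Phi(k+1)\le\Phi-\frac R{2\bar\tau}+\hat{\mathbb E}\Big[-2\gamma\langle z,\nabla f(\hat x)\rangle+\frac{2\gamma^2\bar\nu}{Bm}\sum_i\|\nabla f_i(\hat x)\|^2\Big].$$

By (11), $\frac1m\sum_i\|\nabla f_i(\hat x)\|^2\le2LD+2\sigma^2$. By (12) and Young's inequality,

$$-2\gamma\langle z,\nabla f(\hat x)\rangle\le-2\gamma D+\frac R{4\bar\tau}+22\gamma^2L_w\bar\tau D .$$

Condition (4) now gives

$$\mathbb E_k\Phi(k+1)\le\Phi-\frac R{4\bar\tau}-\gamma\,\hat{\mathbb E}D+\frac{4\gamma^2\bar\nu\sigma^2}B .$$

Insert the lower bound on $D$ from (12). Since $3.5\gamma\mu_w\le3.5\gamma L_w\le1/(4\bar\tau)$, we obtain

$$\mathbb E_k\Phi(k+1)\le\Big(1-\frac{\gamma\mu_w}2\Big)\Phi+\frac{4\gamma^2\bar\nu\sigma^2}B .$$

Iterating and using $\|x\|_w^2\le\Phi$ proves the theorem. ∎

### C. Proof of Theorem 2

Below, $C$, $C_1$ and $C_2$ are absolute constants that do not depend on $C_0$. The value of $C$ may change between occurrences. We repeatedly use the fact that $\mathrm e^s\le1+s+Cs^2$ on any fixed bounded interval.

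Put $P=\chi p\ge1$ and $\delta=\varepsilon/2$. The definition of $\varepsilon$ and condition (5) give

$$\frac{(P+2)\gamma L\bar\nu}{B}=2(1-2\delta)\le2(1-\delta)^2,\qquad\gamma L_w\bar\tau\le\frac{2\delta}{C_0}. \tag{13}$$

Let $K>0$ be a constant, chosen in Step 4, with $K\ge K_1:=(P\gamma\bar\nu G/(\delta B))^2$. Define

$$\Psi=\Phi+K,\qquad\lambda=\frac{p\max_jw_j}{\Psi}=\frac{P\min_jw_j}{\Psi}.$$

Since $\sum_j\pi_jw_j=B=\sum_j\pi_j$, we have $\min_jw_j\le1$. Hence

$$\lambda\le P/K,\qquad\lambda\|u\|^2\le P\|u\|_w^2/\Psi\quad\text{for all }u. \tag{14}$$

**Step 1: Reduction to single messages.** By (8) and $1+s\le\mathrm e^s$,

$$\Psi(k+1)^p\le\Psi^p\exp\Big(-\frac{pR}{2\bar\tau\Psi}\Big)\prod_{j\in\mathcal S(k)}\exp\Big(\frac{pw_jy_j(v_j)}\Psi\Big).$$

Given $\mathcal F_k$ and $\mathcal S(k)$, the factors of the product are independent. The conditional mean $Z_j$ of factor $j$ does not depend on the rest of $\mathcal S(k)$. By Lemma 3 and (3), the expectation of the product given $\mathcal F_k$ is at most

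$$\exp\Big(B\sum_{i,j}\omega_{ij}\,\hat{\mathbb E}\,\frac{\mathrm e^{pw_jy_j(v_{ij})/\Psi}-1}{w_j}\Big),\qquad v_{ij}=\frac{\gamma\nu_i}B\nabla_jf_i(\hat x).$$

For every real $s$, the map $a\mapsto(\mathrm e^{as}-1)/a$ is nondecreasing on $a>0$. We may therefore replace $w_j$ by the largest weight. With $F_j(s)=(\mathrm e^{\lambda y_j(s)}-1)/\lambda$, this gives

$$\mathbb E_k\Psi(k+1)^p\le\Psi^p\exp\Big(\frac p\Psi\Big[-\frac R{2\bar\tau}+\hat{\mathbb E}H\Big]\Big),\qquad H=B\sum_{i,j}\omega_{ij}F_j(v_{ij}). \tag{15}$$

Write $v_{ij}=(1-\delta)u^i_j+\delta\xi^i_j$, where

$$u^i=\frac{\gamma\nu_i}{(1-\delta)B}\,g_i,\qquad\xi^i=\frac{\gamma\nu_i}{\delta B}\nabla f_i(0).$$

Each $F_j$ is convex, so $H\le H_0+H_1$ with

$$H_0=(1-\delta)B\sum_{i,j}\omega_{ij}F_j(u^i_j),\qquad H_1=\delta B\sum_{i,j}\omega_{ij}F_j(\xi^i_j).$$

**Step 2: The term $H_1$.** By (10), (14) and $K\ge K_1$, we have $\lambda\|z\|^2\le2P$ and $\lambda(\xi^i_j)^2\le1/P$. Thus $\lambda|y_j(\xi^i_j)|\le5$, and

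$$F_j(\xi^i_j)\le y_j(\xi^i_j)+C\lambda\,y_j(\xi^i_j)^2\le-2z_j\xi^i_j+C(1+\lambda z_j^2)(\xi^i_j)^2 .$$

The linear terms cancel in $H_1$ because $\nabla f(0)=0$. Moreover, $\delta B\sum_i\omega_{ij}(\xi^i_j)^2\le\gamma^2\bar\nu\sigma_j^2/(\delta B)$. It follows that

$$H_1\le\mathcal N:=\frac{C\gamma^2\bar\nu(\sigma^2+P\bar\sigma^2)}{\delta B}. \tag{16}$$

**Step 3: The term $H_0$.** Fix $i$ and $\hat x$. Write $u=u^i$, $A=\langle\hat x,u\rangle\ge0$ and $\vartheta=R/\Psi\in[0,2]$. By (11) and (13),

$$(P+2)\|u\|^2\le2(1-\delta)A. \tag{17}$$

In particular, $A^2\le\|\hat x\|^2\|u\|^2\le2A\|\hat x\|^2/P$. Together with (9), (10), (14) and (17), this gives

$$\lambda A\le16,\qquad\lambda\langle\zeta,u\rangle^2\le2.3^2P\vartheta\|u\|^2\le11\vartheta A. \tag{18}$$

Inequality (17) also implies $\|\hat x-u\|\le\|\hat x\|$, so $\|z-u\|\le\|\hat x\|+\|\zeta\|$. By (9) and (14),

$$\lambda\|z-u\|^2\le P(1+4.1\sqrt\vartheta)^2\le P(1+32\sqrt\vartheta).$$

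We apply Lemma 2 to the numbers $y_j(u_j)$, $j\in\mathcal E_i$. Their sum is $-2A+2\langle\zeta,u\rangle+2\|u\|^2$. The sum of their absolute values is at most $2\|u\|\,\|z-u\|$. Hence, by (17),

$$\begin{aligned}Q&\le-2A+2\langle\zeta,u\rangle+(P+2)\|u\|^2+32P\sqrt\vartheta\,\|u\|^2\\&\le Q':=-\beta A+2\langle\zeta,u\rangle+64\sqrt\vartheta A\end{aligned}$$

for every $\beta\in(0,\delta]$.

By (18), $\lambda|Q'|\le C$ and $\lambda Q'^2\le C(\beta^2+\vartheta)A$. Therefore

$$\sum_{j\in\mathcal E_i}F_j(u_j)\le\frac2\lambda\big(\mathrm e^{\lambda Q'/2}-1\big)\le Q'+C_1(\beta^2+\vartheta)A,$$

where $C_1\ge1$ does not depend on $\beta$. Choose $\beta=\delta/(4C_1)$. Since $64\sqrt\vartheta\le\beta/4+64^2\vartheta/\beta$, we get

$$\sum_{j\in\mathcal E_i}F_j(u_j)\le\Big(-\frac\beta2+\frac{C\vartheta}\beta\Big)\langle\hat x,u\rangle+2\langle\zeta,u\rangle .$$

The right side is linear in $u$, with coefficients that do not depend on $i$. By (11), $(1-\delta)B\sum_iu^i/(m\nu_i)=\gamma\nabla f(\hat x)$. Summing over $i$ thus gives

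$$H_0\le\gamma\Big(-\frac\beta2D+\frac C\beta\vartheta D+2\langle\zeta,\nabla f(\hat x)\rangle\Big).$$

By (12), $\vartheta D\le8L_wR$ and $2\langle\zeta,\nabla f(\hat x)\rangle\le\beta D/4+22L_wR/\beta$. Using also the lower bound on $D$ in (12) and $\mu_w\le L_w$, we obtain

$$H_0\le-\rho\Phi+\frac{C_2\gamma L_w}\delta R,\qquad\rho=\frac{\beta\gamma\mu_w}8. \tag{19}$$

If $C_0\ge\max\{1,4C_2\}$, then (13) shows that the last term is at most $R/(2\bar\tau)$ and that $\rho\le1/2$.

**Step 4: The recursion.** Neither $\mathcal N$ nor $\rho$ depends on $K$. Take any $K>K_1+\mathcal N/\rho$, so that $-\rho\Phi+\mathcal N\le-\rho\Psi+2\rho K$. Combining (15), (16) and (19) gives

$$\big(\mathbb E_k\Psi(k+1)^p\big)^{1/p}\le\Psi\,\mathrm e^{-\rho}\,\mathrm e^{2\rho K/\Psi}\le(1-\rho/2)\Psi+4\rho K .$$

Here we used $2\rho K/\Psi\le1$ and $\mathrm e^s\le1+2s$ on $[0,1]$. Minkowski's inequality yields

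$$\big(\mathbb E\Psi(k+1)^p\big)^{1/p}\le(1-\rho/2)\big(\mathbb E\Psi(k)^p\big)^{1/p}+4\rho K .$$

Hence $(\mathbb E\Psi(k)^p)^{1/p}\le(1-\rho/2)^k\|x(0)\|_w^2+9K$.

Finally, use $\|x(k)\|_w^2\le\Psi(k)$ and let $K$ decrease to $K_1+\mathcal N/\rho$. Since $\rho/2=\varepsilon\gamma\mu_w/(128C_1)$, this proves (6) for a sufficiently large absolute constant $C_0$. ∎

### D. Proof of Theorem 3

In (a) and (c), we split $d=n\nu>B$ coordinates into $n$ blocks of size $\nu$. Each block is the support of two components $f_+$ and $f_-$. Then $m=2n$, $\Delta=1/n$, $q_j=1/d$ and $w=\mathbf 1$. The set $\mathcal S(k)$ is a uniform subset of size $B$, and each selected coordinate uses an independent uniform sign. All reads are current.

**(a)** Choose $L'\le L$ such that $h=\gamma L'\nu/B$ lies in $(2/p,1)$. For a small $\eta>0$, put

$$\varphi=\pi/4-\eta,\qquad a^+=(\cos\varphi,-\sin\varphi),\qquad a^-=(\sin\varphi,-\cos\varphi).$$

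In the coordinates of each block, let

$$f_\pm(x)=\frac{L'}2(a_1^\pm x_1+a_2^\pm x_2)^2\pm(x_1+x_2)+\frac{L'}2\sum_{j=3}^\nu x_j^2 .$$

These functions are convex and $L$-smooth. The vectors $a^\pm$ are linearly independent, so $f$ is strongly convex, and $x^\star=0$.

Run two copies of the algorithm with the same samples. Let $X\in\mathbb R^2$ be their difference in the first two coordinates of the first block. When $j\in\{1,2\}$ is selected, $X_j$ decreases by $ha_j\langle a,X\rangle$, with $a$ uniform on $\{a^+,a^-\}$.

Consider the convex cone

$$\mathcal C=\{X>0:\tan\varphi\le X_2/X_1\le\cot\varphi\}.$$

Its boundary rays lie on the lines $\langle a^\pm,X\rangle=0$. An update of coordinate $j$ moves $X$ a fraction $ha_j^2$ of the way to a point on one of these rays. For small $\eta$ we have $2h\cos^2\varphi<1$, so even two simultaneous updates give a convex combination of points of $\mathcal C$. Thus $\mathcal C$ is invariant.

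Let $X\in\mathcal C$ be a unit vector and put $T=\langle a,X\rangle$. Then $X=(1,1)/\sqrt2+O(\eta)$ and $T=O(\eta)$. Implied constants may depend on $p$ and $h$. Updating coordinate $j$ changes $\|X\|^2$ by

$$Y_j=-2hX_ja_jT+h^2a_j^2T^2 .$$

For each fixed $a$, we have $Y_1+Y_2=(h^2-2h)T^2$ and $Y_1^2+Y_2^2=(2h^2+O(\eta))T^2$. Taylor's formula gives

$$\sum_{j=1}^2\big[(1+Y_j)^p-1\big]=\big(ph(ph-2)+O(\eta)\big)T^2 .$$

Since $ph>2$, we can fix $\eta$, independently of $n$, so that this is at least $c'T^2$ for some $c'>0$.

Let $\bar T^2$ be the mean of $T^2$ over the two signs. The smallest eigenvalue of $\frac12\sum_\pm a^\pm(a^\pm)^\top$ is $\sin^2\eta$, so $\bar T^2\ge\sin^2\eta$. If both coordinates are selected, Bernoulli's inequality shows that the expected change of $\|X\|^{2p}$ is at least $p(h^2-2h)\bar T^2\ge-2p\bar T^2$.

Each of the two coordinates is selected without the other with probability $B(d-B)/(d(d-1))$. Both are selected with probability $B(B-1)/(d(d-1))$. The expected change of $\|X\|^{2p}$ is therefore at least

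$$\frac B{d(d-1)}\big[c'(d-B)-2p(B-1)\big]\bar T^2 .$$

For large $n$, this is bounded below by a positive number that does not depend on $X$. By homogeneity, $\mathbb E\|X(k)\|^{2p}$ grows geometrically from every starting point in $\mathcal C$.

Now start at $x(0)=0$. After one iteration, $(x_1,x_2)$ takes each of the values $(0,\gamma\nu/B)$ and $(-\gamma\nu/B,0)$ with positive probability. Their difference lies in $\mathcal C$. Couple the two continuations $x'$ and $x''$ as above. Since

$$\|x'(k)\|^{2p}+\|x''(k)\|^{2p}\ge2^{1-2p}\|X(k)\|^{2p},$$

we conclude that $\mathbb E\|x(k)\|^{2p}\to\infty$.

**(b)** Let every read in iteration $k$ equal $x\big((\bar\tau+1)\lfloor k/(\bar\tau+1)\rfloor\big)$. Start at an eigenvector of $\mathrm{diag}(w)^{-1}\nabla^2f$ with eigenvalue $L_w$. By (3), each group of $\bar\tau+1$ iterations multiplies the mean of the iterate by $1-\gamma L_w(\bar\tau+1)<-1$.

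**(c)** On each block, take

$$f_\pm(x)=\frac L2\sum_{j=1}^\nu x_j^2\pm\sum_{j=1}^\nu x_j.$$

Then $\mu=L/n$ and $\sigma^2=\nu$. With $h=\gamma L\nu/B$, a selected coordinate becomes $(1-h)x_j\mp\gamma\nu/B$. If $h\ge2$, then $\mathbb Ex_j(k)^2\to\infty$. Otherwise,

$$\mathbb Ex_j(k)^2\to\frac{(\gamma\nu/B)^2}{h(2-h)}\ge\frac{\gamma\nu}{2LB}.$$

Summing over the $n\nu$ coordinates proves the claim. ∎

## References

[1] V. V. Mai and M. Johansson, "Lock-free incremental coordinate descent," in *Proc. IEEE CDC*, 2017.

[2] F. Niu, B. Recht, C. Ré, and S. J. Wright, "Hogwild!: A lock-free approach to parallelizing stochastic gradient descent," in *Proc. NIPS*, 2011.

[3] H. Mania, X. Pan, D. Papailiopoulos, B. Recht, K. Ramchandran, and M. I. Jordan, "Perturbed iterate analysis for asynchronous stochastic optimization," arXiv:1507.06970, 2015.

[4] R. Leblond, F. Pedregosa, and S. Lacoste-Julien, "Improved asynchronous parallel optimization analysis for stochastic incremental methods," arXiv:1801.03749, 2018.

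[5] S. U. Stich, A. Mohtashami, and M. Jaggi, "Critical parameters for scalable distributed learning with large batches and asynchronous updates," in *Proc. AISTATS*, 2021.

[6] C. De Sa, C. Zhang, K. Olukotun, and C. Ré, "Taming the wild: A unified analysis of Hogwild!-style algorithms," arXiv:1506.06438, 2015.

[7] D. Alistarh, C. De Sa, and N. Konstantinov, "The convergence of stochastic gradient descent in asynchronous shared memory," arXiv:1803.08841, 2018.

[8] S. Erickson and M. Johansson, "Clipping makes distributed and federated asynchronous SGD robust to stragglers," arXiv:2606.13287, 2026.

[9] A. Durmus, E. Moulines, A. Naumov, S. Samsonov, K. Scaman, and H.-T. Wai, "Tight high probability bounds for linear stochastic approximation with fixed stepsize," arXiv:2106.01257, 2021.

[10] M. Gürbüzbalaban, U. Şimşekli, and L. Zhu, "The heavy-tail phenomenon in SGD," arXiv:2006.04740, 2020.

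[11] S. Chandak, "Concentration and mean-square bounds for contractive stochastic approximation: A unified elementary approach," arXiv:2607.17595, 2026.

[12] A. Défossez and F. Bach, "AdaBatch: Efficient gradient aggregation rules for sequential and parallel stochastic gradient methods," arXiv:1711.01761, 2017.

[13] A. Ben-Hamou, Y. Peres, and J. Salez, "Weighted sampling without replacement," arXiv:1603.06556, 2016.

[14] Y. Nesterov, *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[15] D. V. Lindley, "The theory of queues with a single server," *Proc. Cambridge Philos. Soc.*, vol. 48, pp. 277–289, 1952.
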